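\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf A Short Proof that Infinitesimally Differentiated Tolls \\
Are Optimal on Parallel Networks with Mixed Autonomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When autonomous and human-driven vehicles congest roads differently, a toll
that treats all vehicles alike can leave selfish routing far from optimal.
Lazar and Pedarsani showed that on parallel roads, an arbitrarily small
difference between the tolls of the vehicle types makes an optimal routing the
only equilibrium. In this note we give a short, self-contained proof of their
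theorem. We compare two equilibria at a road where the latency gap between them
is largest, and one chain of inequalities then produces a cycle of best
responses, which the tolls rule out. The proof applies to any strictly
increasing latency functions and any acyclic target routing, and it gives an
explicit toll for unused roads.
\end{abstract}

\section{INTRODUCTION}

On a road with \emph{mixed autonomy}, the delay a vehicle imposes on others
depends on its type. A planner who wants selfish drivers to route efficiently
therefore has reason to charge the types different tolls, but large differences
in price may be seen as unfair. It is natural to ask how small the differences
can be.

Lazar and Pedarsani \cite[Theorem~5]{lp21} answer this for parallel networks:
any difference $\epsilon>0$ is enough. They start from an optimal routing in
which the graph joining each vehicle type to its roads has no cycle. Their
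tolls equalize the costs of the roads in use, and add a surcharge of $\epsilon$
for a vehicle on a road not assigned to its type. Under these tolls the chosen
routing is the unique equilibrium.

The difficulty is that a small surcharge does not obviously keep vehicles on
their assigned roads. The proof in \cite{lp21} distinguishes three cases,
builds a three-part partition of the roads by iteration, and uses two
propositions and four lemmas. One of the lemmas rests in turn on the proof of
an earlier uniqueness theorem \cite[Theorem~2]{lp20}. We know of no shorter
proof in the literature. Here we replace all of this, including the earlier
theorem, with one observation: \emph{under any fixed tolls, two distinct
equilibria have a cycle of best responses in common.}

Specifically, in this note:
\begin{itemize}
\item we prove this observation from a single chain of inequalities and deduce
\cite[Theorem~5]{lp21} directly,
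\item we find that the theorem needs neither affine latencies nor optimality of
the target routing, both of which it originally assumed, and
\item as an independent complement, we give a brief argument that lowers the
guarantee for anonymous tolls in \cite[Theorem~3]{lp21} to its tight value.
\end{itemize}

\noindent\textbf{Previous Work. }
The closest argument to ours is the proof of \cite[Theorem~2]{lp20}. There,
prohibitive tolls confine each type to its assigned roads, and gains and losses
of flow are followed alternately, in two directions, through the resulting
forest. We borrow the idea of following gains and losses. Our addition is to
start where the change in latency is largest. This makes every inequality along
the walk tight, so we need no prior knowledge of which roads each type uses.

Comparing two equilibria through the roads whose load has increased is a
standard way to prove uniqueness on parallel networks \cite{ors93,konishi04}.
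Milchtaich \cite{milchtaich00} studies the bipartite graph of best responses in
crowding games, and shows that generically the equilibrium is unique and this
graph is acyclic. In those models congestion depends on total flow. Their
conclusions do not carry over to mixed autonomy, where even the equilibrium
latencies need not be unique (Example~\ref{ex:two}).

On general networks, tolls for multiple vehicle classes go back to Dafermos
\cite{dafermos73}. Our complementary bound uses the variational inequality
\cite{smith79} in the manner of \cite{perakis07,correa08,lp21}.

\section{MODEL}

We write $[x]=\{1,\dots,x\}$. There are $n$ parallel roads, indexed by $i$, and
$m$ types of nonatomic vehicles, indexed by $j$. Type $j$ has demand
$\beta_j>0$; types without demand carry no flow and are discarded. A
\emph{feasible routing} $z$ assigns flow $z_i^j\ge0$ of type $j$ to road $i$,
with $\sum_i z_i^j=\beta_j$ for every $j$. The flow vector on road $i$ is
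$z_i=(z_i^1,\dots,z_i^m)$, and every vehicle on that road has latency
$c_i(z_i)\ge 0$.

\begin{assumption}\label{as:inc}
Each $c_i$ is strictly increasing: if $v\le w$ in every coordinate and
$v\ne w$, then $c_i(v)<c_i(w)$.
\end{assumption}

The setting of \cite[Theorem~5]{lp21} is the special case of affine latencies,
\begin{equation}\label{eq:affine}
c_i(z_i)=b_i+\sum_{j\in[m]}a_i^jz_i^j,\qquad b_i\ge0,\quad a_i^j>0 .
\end{equation}
With $x_i=\sum_j z_i^j$ denoting the total flow on road $i$, the \emph{social
cost} is $C(z)=\sum_i x_i\,c_i(z_i)$. A feasible routing that minimizes $C$ is
\emph{optimal}.

Given fixed tolls $\tau_i^j\in\mathbb{R}$, the cost of road $i$ to type $j$ is
$$c_i^j(z)=c_i(z_i)+\tau_i^j .$$
We attach two undirected bipartite graphs to a routing $z$. Both have a node
for each road and a node for each type.
\begin{itemize}
\item The \emph{routing graph} $G(z)$ has the edge $(i,j)$ when $z_i^j>0$.
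\item The \emph{best-response graph} $B(z)$ has the edge $(i,j)$ when
$c_i^j(z)=\min_{i'\in[n]}c_{i'}^j(z)$.
\end{itemize}

\begin{definition}
A feasible routing $z$ is a \emph{Wardrop (or Nash) equilibrium} if each type
uses only roads that are cheapest for it, that is, if $G(z)\subseteq B(z)$.
\end{definition}

\section{INFINITESIMALLY DIFFERENTIATED TOLLS}
\label{sct:main}

The tolls are built from a routing whose routing graph is acyclic. The
following known result says that an optimal routing of this kind exists. The
uniqueness proof does not depend on it, but for completeness we prove it in the
appendix.

\begin{theorem}[{\cite[Theorem~1]{lp20}}]\label{thm:acyclic}
With latencies of the form \eqref{eq:affine}, some optimal routing has an
acyclic routing graph.
\end{theorem}

We now state the main result. Taking affine latencies and an optimal $z^*$
gives \cite[Theorem~5]{lp21}.

\begin{theorem}\label{thm:main}
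Under Assumption~\ref{as:inc}, let $z^*$ be any feasible routing with $G(z^*)$
acyclic. Let $\mu\in\mathbb{R}$ and $\epsilon>0$, and let $P>\mu-c_i(0)$ for
every road $i$ with $z_i^*=0$; any $P>\mu$ will do. Under the tolls
\begin{equation}\label{eq:tolls}
\tau_i^j=\begin{cases}
\mu-c_i(z_i^*) & \text{if } z_i^{*j}>0,\\
\mu-c_i(z_i^*)+\epsilon & \text{if } z_i^{*j}=0 \text{ and } z_i^*\ne0,\\
P & \text{if } z_i^*=0,
\end{cases}
\end{equation}
the routing $z^*$ is an equilibrium, and there is no other.
\end{theorem}

In words, at $z^*$ each type has cost $\mu$ on its assigned roads and would
have a higher cost anywhere else. The next lemma is the reason it does not
matter how much higher.

\begin{lemma}\label{lma:cycle}
Under Assumption~\ref{as:inc} and any fixed tolls, if $y$ and $z$ are distinct
equilibria, then $B(y)\cap B(z)$ contains a cycle.
\end{lemma}

\begin{proof}
Let $d_i=c_i(z_i)-c_i(y_i)$, so that $c_i^j(z)=c_i^j(y)+d_i$ for every type
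$j$. Among the roads with $z_i\ne y_i$, let $M$ be the largest value of $d_i$,
and let $S$ be the set of those that attain it. Exchanging $y$ and $z$ negates
every $d_i$, so we may assume $M\ge0$.

Take $i\in S$. Since $z_i\neq y_i$ and $d_i\ge0$, Assumption~\ref{as:inc} gives
a type $j$ with $z_i^j>y_i^j$. This type has the same demand in both routings,
so some road $i'$ has $z_{i'}^j<y_{i'}^j$. Thus type $j$ uses $i$ in $z$, it
uses $i'$ in $y$, and $d_{i'}\le M$. These three facts give, in order, the
three inequalities in
\begin{equation}\label{eq:chain}
\begin{aligned}
c_i^j(z)\le c_{i'}^j(z)&=c_{i'}^j(y)+d_{i'}\\
&\le c_i^j(y)+d_{i'}\le c_i^j(y)+M=c_i^j(z).
\end{aligned}
\end{equation}
All three are therefore equalities. By the first, the edges $(i,j)$ and
$(i',j)$ both lie in $B(z)$. By the second, they both lie in $B(y)$. By the
third, $i'\in S$.

We can thus repeat the step from $i'$, and obtain an infinite walk
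$i,j,i',\dots$ in $B(y)\cap B(z)$. Its edges alternately carry more and less
flow in $z$ than in $y$, so consecutive edges are distinct. Hence the first
return to a visited node closes a cycle.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The cost $c_i^j(z^*)$ equals $\mu$ when $z_i^{*j}>0$. Otherwise it equals
$\mu+\epsilon$ or $c_i(0)+P$, and so exceeds $\mu$. Since every type uses some
road, $B(z^*)=G(z^*)$. Thus $z^*$ is an equilibrium and $B(z^*)$ has no cycle.
By Lemma~\ref{lma:cycle}, there is no second equilibrium.
\end{proof}

\begin{remark}
The only property of the tolls that we used is $B(z^*)=G(z^*)$. The surcharge
may therefore be any positive number depending on the road and the type. Large
surcharges give \cite[Theorem~2]{lp20}. The threshold for $P$ cannot be
lowered: if $P<\mu-c_i(0)$ for an unused road $i$, then that road costs less
than $\mu$, and $z^*$ is not an equilibrium.
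\end{remark}

The following network, taken from \cite{lp20,lp21}, shows that both
$\epsilon>0$ and acyclicity are needed.

\begin{example}\label{ex:two}
Take two types with unit demands, a number $k\ge1$, and two roads with
latencies $kz_1^1+z_1^2$ and $z_2^1+kz_2^2$. Every feasible routing has
$C(z)\ge x_1^2+x_2^2\ge2$. The routing $z^*$ with type $2$ on road $1$ and type
$1$ on road $2$ has cost $2$, so it is optimal.

If $\epsilon=0$, all tolls in \eqref{eq:tolls} equal $\mu-1$. Swapping the two
types then gives a second equilibrium, with latency $k$ on both roads and
social cost $2k$.

If $k=1$, splitting both types evenly is also optimal, and its routing graph is
a cycle. The tolls built from this routing all equal $\mu-1$, whatever
$\epsilon$ is, and $z^*$ is a second equilibrium under them.
\end{example}

\section{DIFFERENTIATED AND ANONYMOUS TOLLS}

This section is independent of Section~\ref{sct:main}. It treats the other two
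tolling theorems of \cite{lp21}, which concern general networks. The roads are
now the edges of a graph, each type may have demand between several pairs of
nodes, and $z$ denotes the edge flows of a routing of these demands along
paths. At equilibrium, all flow takes paths that are cheapest for its type.
Latencies have the form \eqref{eq:affine}, and we set
$$\alpha_i=\min_j a_i^j,\qquad k=\max_{i,j}\,a_i^j/\alpha_i .$$

\begin{proposition}\label{prop:general}
Let $z^*$ be an optimal routing with total flows $x_i^*$, and let $z$ be an
equilibrium under tolls $\tau$.
\begin{enumerate}
\item If $\tau_i^j=a_i^jx_i^*$, then $C(z)=C(z^*)$.
\item If $\tau_i^j=\alpha_ix_i^*$, then $C(z)\le k\,C(z^*)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $z$ uses only cheapest paths and $z^*$ meets the same demands,
$\sum_{i,j}c_i^j(z)(z_i^j-z_i^{*j})\le0$. By \eqref{eq:affine} and this
inequality,
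\begin{align}
C(z)-C(z^*)
&=\sum_{i,j}\big(c_i(z_i)+a_i^jx_i^*\big)(z_i^j-z_i^{*j})\nonumber\\
&\le\sum_{i,j}\big(a_i^jx_i^*-\tau_i^j\big)(z_i^j-z_i^{*j}).\label{eq:gap}
\end{align}
In the first case the right side vanishes, and the claim follows because $z^*$
is optimal.

In the second case, put $u_i=\sum_ja_i^jz_i^j$ and
$u_i^*=\sum_ja_i^jz_i^{*j}$. As $0\le a_i^j-\alpha_i\le(1-1/k)a_i^j$, the right
side of \eqref{eq:gap} is at most $(1-1/k)\sum_ix_i^*u_i$. From
$u_i\le k\alpha_ix_i$ and $\alpha_ix_i^*\le u_i^*$ we get
$$x_i^*u_i\le\sqrt{(x_iu_i)(kx_i^*u_i^*)}
\le\tfrac12\,(x_iu_i+kx_i^*u_i^*).$$
Summing over $i$ and using $b_i\ge0$,
$$C(z)-C(z^*)\le\frac{k-1}{2k}\,\big(C(z)+kC(z^*)\big),$$
which rearranges to $C(z)\le kC(z^*)$.
\end{proof}

\begin{remark}
The first statement is \cite[Theorem~1]{lp21}, and \eqref{eq:gap} is a
condensed form of the computation given there. The second improves the factor
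$4k^2/(3k+1)$ proved for the same tolls in \cite[Theorem~3]{lp21}. The factor
$k$ is attained in Example~\ref{ex:two}, where these tolls are equal on the two
roads.
\end{remark}

\section{CONCLUSION AND FUTURE WORK}

We showed that on parallel roads with strictly increasing latencies, an
equilibrium with an acyclic best-response graph is the only equilibrium. The
optimality of infinitesimally differentiated tolls follows at once, because
these tolls make the best-response graph of the target equal to its routing
graph.

Two directions seem worth pursuing. On parallel roads we used affine latencies
only to find an acyclic optimal routing, so it would be useful to know which
other latency models admit one. The proof of Lemma~\ref{lma:cycle} also relies
on each route being a single road, and one may ask for which other networks an
arbitrarily small differentiation suffices.

\section{APPENDIX}

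\begin{proof}[Proof of Theorem~\ref{thm:acyclic}]
We shift flow around a cycle as in \cite{lp20}, but without computing a
Hessian. Optimal routings exist because $C$ is continuous and the feasible set
is compact. Choose one, $z$, for which $G(z)$ has the fewest edges, and suppose
that $G(z)$ has a cycle. The graph is bipartite, so we can let $h_i^j$ be
alternately $+1$ and $-1$ on the edges of this cycle, and $0$ elsewhere.

Passing from $z$ to $z+th$ preserves the demand of each type and the total flow
$x_i$ on each road. Hence $z+th$ is feasible for all small $|t|$, and
$$C(z+th)=\sum_i x_i\,c_i(z_i+th_i)$$
is affine in $t$. It has a local minimum at $t=0$, so it is constant.
Increasing $t$ until a flow on the cycle first reaches zero gives an optimal
routing whose graph has fewer edges, a contradiction.
\end{proof}

\end{document}
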